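# Online Planning with Limited Model Spaces: Near-Optimal PAC Guarantees in Every Domain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Doshi and Zeng proposed planning against an unknown agent while keeping only a few of its $K$ candidate models in an interactive dynamic influence diagram. Their PAC bound has a residual term that is not shown to vanish, and its proof treats inferred paths of the other agent as true ones. We give a guarantee that needs no observability assumption. If any method can select a good model in $N^*$ interactions, then $O(N^*\log(K/\beta))$ interactions give at most twice the error with confidence $1-\beta$, using diagrams with only $O(N^*T\log|A_i|)$ models. Here $T$ is the horizon and $A_i$ is the planner's action set. This size is necessary, up to a factor $O(\log K)$, for methods that access the domain through a solver. We also bound the error accumulated over all iterations and obtain near-optimal plans.

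**Keywords:** online planning; influence diagrams; model selection; sample complexity

## 1. INTRODUCTION

An agent $i$ that repeatedly meets an agent $j$ can plan by ascribing candidate models to $j$. Interactive dynamic influence diagrams (I-DIDs) [7] do this explicitly, but every candidate enlarges the look-ahead. The OPIAM algorithm of Chen, Doshi and Zeng [5] therefore keeps a small subset of the candidates and revises it between interactions.

How much does this restriction cost? General methods for interactive learning nearly attain the best sample complexity of each model class, but they optimize against the whole class at every step [8, 9]. Methods that plan for one model at a time have guarantees under structural conditions [1, 2, 15]. Sampling a subset and taking a union bound over plans calls for a subset of size exponential in $T$.

We show that a sampled model space can be badly misleading about a plan only when executing that plan is informative. The total information available is about $\ln K$, so this cannot happen often. Our contributions are the following.

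1. We prove a PAC bound for the value error studied in [5]. In every domain, its number of interactions is within a factor $O(\log(K/\beta))$ of what any method needs for half the error (Proposition 1).
2. We bound the total loss from planning with $k$ models instead of all $K$. Over $N$ iterations it is at most $N\sqrt{2T\ln|A_i|/k}+4\ln(K/\beta)$ (Proposition 2).
3. We extend the comparison with arbitrary methods from selecting models to finding plans (Proposition 3).
4. We show that the size of our model space is optimal up to a logarithmic factor (Proposition 4).

## 2. BACKGROUND: INTERACTIVE DID

### 2.1 Representation

The domain has finite sets of states, actions and observations, with $|A_i|\ge2$. Its initial distribution, dynamics and rewards are known. Each interaction starts afresh and lasts $T$ steps. We rescale $i$'s total reward, the *return*, to $[0,1]$. As in the guarantee of [5], the true model $m^*$ is fixed and belongs to a set $\mathcal M$ of $K$ candidates. These may be policy trees, controllers, nested intentional models, or joint models of several agents.

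Agent $i$ sees only its *record* $h=(a_i^0,o_i^1,\dots,a_i^{T-1},o_i^T)$. States, rewards and $j$'s actions may all be hidden.

For a possibly randomized plan $\pi$, let $\pi(h)\le1$ be the probability that it chooses the actions in $h$ when given the observations in $h$. For a behavior $m$ of $j$, let $p_m(h)$ be the probability of these observations when $i$ executes these actions. The law of the record satisfies

$$P_m^\pi(h)=\pi(h)p_m(h),\qquad \sum_h p_m(h)=|A_i|^T. \tag{1}$$

Put $L=T\ln|A_i|$. The expected return given $h$, written $g_m(h)\in[0,1]$, does not depend on the plan. Define the value, optimal value and loss by

$$V_m^\pi=\sum_hP_m^\pi(h)g_m(h),\qquad V_m=\max_\pi V_m^\pi,\qquad \ell_m(\pi)=V_m-V_m^\pi .$$

### 2.2 Solutions and the Existing Bound

Solving an I-DID with belief $\nu$ over models maximizes $V_\nu^\pi=\mathbb E_{m\sim\nu}V_m^\pi$. Call the maximum $V_\nu$. We write $\bar\nu$ for the behavior that draws a new model from $\nu$ before each interaction.

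For a selected model $\dot m$, let $\mathcal E^T=|V_{m^*}-V_{\dot m}|$. Let $\eta$ be the largest $L_1$ error, over time steps, in its predicted distribution of $j$'s action. In unscaled reward units, Propositions 1 and 2 of [5] state that

$$\mathcal E^T=O\big(\eta R_i^{max}T^2|\Omega_i||\Omega_j|\big),\qquad \eta\le\delta^T+\epsilon,$$

with failure probability $|A_j|Te^{-2N\epsilon^2/(|A_j|^2T)}$ after $N$ interactions. Here $\Omega_i,\Omega_j$ are the observation sets, and $\delta^T$ is the misfit between $\dot m$ and the inferred paths of $j$.

The proof regards the inferred paths as samples of $j$'s true behavior. This requires an assumption: if $i$'s observations are pure noise, candidates with different values produce identical data. A general guarantee must therefore depend on how difficult the domain is.

## 3. ONLINE PLANNING WITH SAMPLED MODEL SPACES

### 3.1 Algorithm Outline

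We measure information by the squared Hellinger distance

$$H_\pi(m,q)=1-\sum_h\sqrt{P_m^\pi(h)P_q^\pi(h)}=\tfrac12\Big\|\sqrt{P_m^\pi}-\sqrt{P_q^\pi}\Big\|_2^2 .$$

For a belief $\nu$ and a behavior $q$, with $m,m'$ drawn independently from $\nu$, set

$$D_\pi(\nu,q)=\mathbb E\,H_\pi(m,q),\qquad J_\pi(\nu)=\mathbb E\,H_\pi(m,m'),\qquad J(\nu)=\max_\pi J_\pi(\nu).$$

**DEFINITION 1 (TASK AND PROBE PLANS).** *Draw $m_1,\dots,m_k$ independently from $\nu$, and let $\hat\nu$ be their empirical distribution. A* task plan *for $\nu$ maximizes $V_{\hat\nu}^\pi$. A* probe plan *for $\nu$ maximizes $J_\pi(\hat\nu)$. Every such computation uses a fresh sample.*

Both plans solve an I-DID with $k$ models. For the probe, replace the reward by the terminal utility $1-\frac1k(\sum_l\sqrt{b_l})^2$, where $b$ is the final belief over the $k$ draws. By Bayes' rule its expectation is $1-k^{-2}\sum_h\big(\sum_l\sqrt{P_{m_l}^\pi(h)}\big)^2=J_\pi(\hat\nu)$. Ordinary look-ahead and backup therefore apply.

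Let $\lambda(m)=\prod_np_m(h_n)$ be the likelihood of the records so far. The simplest procedure uses only task plans.

> **PLAY.** In iteration $n$, set $\nu_n(m)\propto\sqrt{\lambda(m)}$, compute a task plan $\rho_n$ for $\nu_n$, and execute it.

### 3.2 Model Selection

Fix $\epsilon>0$ and a pseudometric $d$ on $\mathcal M$. The choice $d(m,m')=|V_m-V_{m'}|$ gives $\mathcal E^T$. Other choices are $\eta$ and $\max_\pi|V_m^\pi-V_{m'}^\pi|$. Two candidates *conflict* if their distance exceeds $\epsilon$.

A *method* is any adaptive, randomized way of interacting, with no limit on computation or model space. Let $\mathbb P_m$ be the law of its transcript, including its random choices, against behavior $m$.

**DEFINITION 2 (SEPARATION NUMBER).** *$N^*$ is the least $N\ge1$ for which some method with $N$ interactions has total variation distance $\mathrm{TV}(\mathbb P_m,\mathbb P_{m'})\ge\frac12$ for all conflicting pairs.*

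Any method that returns a model within $\epsilon/2$ of the truth with probability $3/4$, for every true candidate, needs at least $N^*$ interactions. Indeed, conflicting candidates have disjoint sets of acceptable answers.

> **SELECT.** Repeat $N$ times:
> 1. Put $u(m)=\lambda(m)^{1/4}$ and $\nu(m)\propto u(m)\sum_{m':\,d(m,m')>\epsilon}u(m')$. Leave the loop if all these products vanish.
> 2. Compute a probe plan for $\nu$, execute it, and update $\lambda$.
>
> Return a model $\dot m$ maximizing $\lambda$.

### 3.3 Plan Selection

A good plan may be much easier to find than a good model, because one plan can serve many candidates. The next procedure has parameters $\alpha$ and $Q$.

> **PLAN.** Start with $w\equiv1$. Until $Q$ plans are accepted:
> 1. Set $\nu\propto w$ and compute a task plan $\rho$ for $\nu$.
> 2. If $\mathbb E_{m\sim\nu}\ell_m(\rho)\le2\alpha$, accept $\rho$ and multiply each $w(m)$ by $1+\ell_m(\rho)$.
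> 3. Otherwise execute a probe plan for $\nu$, observe $h$, and multiply each $w(m)$ by $\sqrt{p_m(h)}$.
>
> Return the uniform mixture of the accepted plans.

## 4. SAVINGS AND PAC BOUNDS

At depth $t$, the look-ahead carries at most $k(|A_j||\Omega_j|)^t$ models instead of $K(|A_j||\Omega_j|)^t$. As in OPIAM, adaptation still visits every candidate. Likelihoods and values are computed for one candidate at a time, and the numbers $V_m$ and $d(m,m')$ are computed only once.

The difficulty is that a small sample need not approximate the values of all plans.

**EXAMPLE 1.** *Agent $j$ plays a string of $T$ bits. Agent $i$ observes the first $T-1$ and earns 1 for matching the last. Under the uniform belief over strings, every plan has value $1/2$. Yet $V_{\hat\nu}=1$ when the sampled prefixes are distinct, which has probability at least $1-k^2/2^T$.*

In this example the record reveals a great deal about $j$. Our key lemma shows that a large overestimate always comes with such information. Proofs are in the Appendix.

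**LEMMA 1.** *For every belief $\nu$ and behavior $q$, with expectations over the sample,*

$$\text{(a)}\quad \mathbb E\max_\pi\big[D_\pi(\hat\nu,q)-3D_\pi(\nu,q)\big]\le L/k,$$

$$\text{(b)}\quad \mathbb E\max_\pi\big[V_{\hat\nu}^\pi-V_\nu^\pi-4D_\pi(\nu,q)\big]\le\sqrt{2L/k}.$$

A union bound over policy trees would have about $|\Omega_i|^{T-1}\ln|A_i|$ in place of $L$.

**LEMMA 2.** *For every behavior $q$, a probe plan $\hat\pi$ and a task plan $\rho$ for $\nu$ satisfy*

$$\text{(a)}\quad \mathbb E\,D_{\hat\pi}(\nu,q)\ge\frac16\Big(J(\nu)-\frac{2L+1}{k}\Big),$$

$$\text{(b)}\quad V_\nu-\mathbb E\,V_\nu^\rho\le\sqrt{2L/k}+4\,\mathbb E\,D_\rho(\nu,q).$$

The next lemma says that no method learns much when $J(\nu)$ is small.

**LEMMA 3.** *For any method with $N$ interactions, any belief $\nu$, and any functions $F_m$ from transcripts to $[0,1]$,*

$$\text{(a)}\quad \mathbb E_{m\sim\nu}\mathrm{TV}(\mathbb P_m,\mathbb P_{\bar\nu})\le\sqrt{8NJ(\nu)},$$

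$$\text{(b)}\quad \mathbb E_{m\sim\nu}\mathbb E_{\mathbb P_{\bar\nu}}F_m\le2\,\mathbb E_{m\sim\nu}\mathbb E_{\mathbb P_m}F_m+4NJ(\nu).$$

These lemmas give our main result.

**PROPOSITION 1.** *In every domain, if $k\ge256N^*(2T\ln|A_i|+1)$, then SELECT with $N$ iterations satisfies*

$$\Pr\big[d(\dot m,m^*)>\epsilon\big]\le K^2\exp\Big(-\frac{N}{1536N^*}\Big).$$

*In particular, for $d(m,m')=|V_m-V_{m'}|$, we have $\mathcal E^T\le\epsilon$ with probability at least $1-\beta$ once $N\ge1536N^*\ln(K^2/\beta)$.*

There is no residual $\delta^T$, and the state and observation spaces enter only through $N^*$. The procedure need not know the method that attains $N^*$. If the number $N^*$ is also unknown, using $k=\lceil n(2L+1)\rceil$ in iteration $n$ costs at most $256N^*$ further iterations.

For comparison with [5], suppose that under some plan the record reveals $j$'s actions, with the distributions used to define $\eta$. Take $d=\eta$. Conflicting candidates then have one-interaction total variation above $\epsilon/2$, so $H_\pi\ge\epsilon^2/8$ and $N^*\le\lceil6/\epsilon^2\rceil$. The exponent improves in order from $N\epsilon^2/(|A_j|^2T)$ to $N\epsilon^2$, while the prefactor becomes $K^2$.

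The factor $\log K$ relative to $N^*$ cannot be removed. Suppose all pairs conflict and each interaction tests whether $m^*$ lies in a chosen set. A random set shows that $N^*=1$, but against a uniformly random candidate, $N$ answers identify it with probability at most $2^N/K$.

The authors of [5] note that their error accumulates across iterations. For PLAY we can bound the total. Let

$$e_n=V_{\nu_n}-\mathbb E\big[V_{\nu_n}^{\rho_n}\mid\text{earlier iterations}\big].$$

This is the loss of the randomized limited-space plan relative to solving the I-DID with all $K$ models and the same belief.

**PROPOSITION 2.** *In every domain and for every $k$, with probability at least $1-\beta$, PLAY satisfies*

$$\sum_{n=1}^\infty\Big(e_n-\sqrt{2L/k}\Big)_+\le4\ln(K/\beta).$$

*Thus, if $k\ge8T\ln|A_i|/\epsilon^2$, at most $8\ln(K/\beta)/\epsilon$ iterations have $e_n>\epsilon$.*

Even the full I-DID may fail to explore, so Proposition 2 does not bound the loss against $m^*$. The next result does.

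**PROPOSITION 3.** *Let $N^\circ\ge1$ and $0<\epsilon\le1/45$. Each conclusion below holds with probability at least $1-\beta$.*

*(a) Suppose some method with $N^\circ$ interactions returns a plan of expected loss at most $\epsilon$ against every candidate. Then PLAN, with suitable parameters and $k=O(L(N^\circ/\epsilon+\epsilon^{-2}))$, returns a plan of loss at most $15\epsilon$ within $O(N^\circ\epsilon^{-1}\ln(2K/\beta))$ interactions.*

*(b) Suppose the record contains the return, and some method with $N^\circ$ interactions attains loss at most $\epsilon$ with probability $7/8$ against every candidate. Then SELECT followed by PLAN, with $k=O(L(N^\circ+\epsilon^{-2}))$, returns a plan of loss at most $45\epsilon$ within $O((N^\circ+\epsilon^{-2})\ln(2K/\beta))$ interactions.*

## 5. A LOWER BOUND ON THE MODEL SPACE

**DEFINITION 3 (CAPACITY).** *A method of* capacity $k$ *knows the values $V_m$ and otherwise accesses the domain description through a solver. A call submits at most $k$ weighted candidates, together with either the task reward or a terminal utility of the belief over them. The solver returns an optimal deterministic plan, with its record law and value against each of the $K$ candidates. The method executes only plans returned by the solver.*

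All three procedures have this form when $d(m,m')=|V_m-V_{m'}|$.

**PROPOSITION 4.** *Let $K$ be even, let $1\le M\le|A_i|^{T-1}$ be an integer, and suppose that*

$$s=\Big\lfloor\frac{(T-1)\ln|A_i|}{\ln(K+1)}\Big\rfloor\ge1.$$

*Consider any method of capacity $k\le Ms/6$ that selects a model using at most $C$ calls and $N$ interactions. There are a domain, a tie-breaking rule for the solver and a true candidate such that $N^*\le M$ for every $\epsilon<1$, yet*

$$\Pr[\mathcal E^T=1]\ge\tfrac12-Ns/K-CM2^{-s}.$$

For example, take $|A_i|=2$, $M=T$ and $K=2T^{10}$. Capacity $O(T^2)$ permits success with probability $3/4$ in $O(T\log T)$ interactions and calls. Below a capacity of order $T^2/\log T$, success requires $\Omega(T^9)$ interactions or superpolynomially many calls.

## 6. RELATED WORK

The closest statistical results concern the decision-estimation coefficient [4, 8, 9]. They characterize interactive learning up to factors that include $\log K$, so near-optimality with unrestricted computation is not our contribution. The associated algorithms solve a minimax problem over the entire class. To our knowledge, comparable guarantees were not known for model spaces of size $O(N^*T\log|A_i|)$ in arbitrary partially observable domains.

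Optimistic posterior sampling [1] and optimistic maximum likelihood [15], including its recent use in partially observable Markov games [2], rely on decoupling or revealing conditions. Analyses of planning from sampled scenarios pay for the complexity of the policy class [13], the size of a policy [17], or a bound on importance ratios [14]. Lemma 1 replaces these costs by $L$ and an information term whose sum over the interactions is bounded.

Several ingredients come from elsewhere. Weighting conflicting pairs originates in active learning [6, 11], and Tosh and Dasgupta [16] choose queries using sampled pairs. The analysis of fractional likelihoods follows Zhang [18]. Lemma 1 applies the PAC-Bayesian change of measure [3] to records. Lemma 3 is a form of Hellinger subadditivity [12], used as in [8], and we include a short proof. The acceptance step of PLAN uses multiplicative weights [10].

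## 7. CONCLUDING REMARKS

A model space of size $O(N^*T\log|A_i|)$ supports near-optimal model selection in every domain, and a solver-based method cannot in general use a much smaller one. The number $N^*$ can itself be exponential or infinite, but then no method selects accurate models quickly.

Our results assume $m^*\in\mathcal M$, and adaptation takes time at least linear in $K$. We have not optimized constants or run experiments. It remains open whether the extra factor $1/\epsilon$ in Proposition 3(a) can be removed when rewards are hidden.

## APPENDIX

For a reference behavior $q$, put $r_m(h)=p_m(h)/p_q(h)$ wherever $p_q(h)>0$. Write $\mathbb E_q^\pi$ for expectation over $h\sim P_q^\pi$. By (1),

$$\mathbb E_q^\pi\big[1-\sqrt{r_m}\big]=H_\pi(m,q),\qquad \mathbb E_q^\pi\big[(1-\sqrt{r_m})^2\big]\le2H_\pi(m,q). \tag{2}$$

We also use

$$J_\pi(\nu)\le2D_\pi(\nu,q),\qquad D_\pi(\nu,\bar\nu)\le J_\pi(\nu). \tag{3}$$

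For the first inequality, $J_\pi(\nu)$ is the variance of the random vector $\sqrt{P_m^\pi}$, which is at most its mean squared distance from $\sqrt{P_q^\pi}$. The second follows from concavity of the square root.

Ville's inequality states that a nonnegative supermartingale starting at $z$ ever exceeds $z/\beta$ with probability at most $\beta$.

**PROOF OF LEMMA 1.** Suppose random variables $X(h)$ satisfy $\mathbb Ee^{X(h)}\le1$ for every $h$ with $p_q(h)>0$. Jensen's inequality and $\pi(h)\le1$ give, for every plan,

$$\mathbb E_q^\pi X\le\ln\sum_hP_q^\pi(h)e^{X(h)}\le\ln\sum_hp_q(h)e^{X(h)}.$$

The right side does not depend on $\pi$. Applying Jensen's inequality again and using (1),

$$\mathbb E\max_\pi\mathbb E_q^\pi X\le L. \tag{4}$$

(a) Let $f_m=1-\sqrt{r_m}\le1$ and

$$X(h)=\sum_{l=1}^kf_{m_l}(h)-k\,\mathbb E_{m\sim\nu}\big[f_m(h)+f_m(h)^2\big].$$

Since $e^x\le1+x+x^2$ for $x\le1$, independence gives $\mathbb Ee^{X(h)}\le1$. By (2), $\mathbb E_q^\pi X\ge k[D_\pi(\hat\nu,q)-3D_\pi(\nu,q)]$. Now apply (4).

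(b) Let $c_m=\min(r_m,2)(1-g_m)\in[0,2]$, so that

$$\mathbb E_q^\pi c_m=\sum_h\min\big(P_m^\pi(h),2P_q^\pi(h)\big)(1-g_m(h)).$$

The identity $2(\sqrt x-\sqrt y)^2-(x-2y)=(\sqrt x-2\sqrt y)^2$ shows that $\sum_h(P_m^\pi-2P_q^\pi)_+\le4H_\pi(m,q)$. Hence

$$1-V_m^\pi-4H_\pi(m,q)\le\mathbb E_q^\pi c_m\le1-V_m^\pi .$$

Average the left inequality over $\nu$ and the right one over $\hat\nu$. With $Y(h)=\mathbb E_{m\sim\nu}c_m(h)-\frac1k\sum_lc_{m_l}(h)$, this gives

$$V_{\hat\nu}^\pi-V_\nu^\pi-4D_\pi(\nu,q)\le\mathbb E_q^\pi Y.$$

By Hoeffding's lemma, (4) applies to $X=\theta Y-\theta^2/(2k)$ for any $\theta>0$. The expected maximum is therefore at most $L/\theta+\theta/(2k)$. Take $\theta=\sqrt{2kL}$. □

**PROOF OF LEMMA 2.** For a fixed plan, $\mathbb EJ_\pi(\hat\nu)=(1-1/k)J_\pi(\nu)$. Optimality of $\hat\pi$, inequality (3) and Lemma 1(a) give

$$J(\nu)-\frac1k\le\mathbb EJ_{\hat\pi}(\hat\nu)\le2\,\mathbb ED_{\hat\pi}(\hat\nu,q)\le6\,\mathbb ED_{\hat\pi}(\nu,q)+\frac{2L}k.$$

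This proves (a). For (b), comparison with a fixed optimal plan for $\nu$ gives $V_\nu\le\mathbb EV_{\hat\nu}^\rho$. Apply Lemma 1(b). □

**PROOF OF LEMMA 3.** Run the method against $q=\bar\nu$ and fix $m$ in the support of $\nu$. Put $x_n=\prod_{t\le n}\sqrt{r_m(h_t)}$. Then $x_N^2$ is the density of $\mathbb P_m$ with respect to $\mathbb P_{\bar\nu}$. Let $\psi(x)=(1-x)_+^2$.

Condition on the past and the next plan $\pi_n$. Write $x=x_{n-1}$, $y=\sqrt{r_m(h_n)}$ and $H=H_{\pi_n}(m,\bar\nu)$. If $x\le1$, then (2) gives

$$\mathbb E\psi(xy)\le\mathbb E\big(1-x+x(1-y)\big)^2\le(1-x)^2+2x(1-x)H+2x^2H\le\psi(x)+2H.$$

If $x>1$, then $\psi(xy)\le(1-y)^2$, and the final bound still holds.

Sum over $n$ and average over $m\sim\nu$. The law of $\pi_n$ in this run does not depend on $m$, so (3) yields

$$\mathbb E_{m\sim\nu}\mathbb E_{\mathbb P_{\bar\nu}}\psi(x_N)\le2NJ(\nu).$$

Part (a) follows from $\mathrm{TV}(\mathbb P_m,\mathbb P_{\bar\nu})=\mathbb E_{\mathbb P_{\bar\nu}}(1-x_N^2)_+$, the bound $(1-x^2)_+\le2\sqrt{\psi(x)}$, and Jensen's inequality. For (b), the inequality $1\le2x^2+2\psi(x)$ gives $F_m\le2x_N^2F_m+2\psi(x_N)$. Take expectations. □

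**PROOF OF PROPOSITION 1.** Summing over ordered conflicting pairs, define

$$\Phi=\sum_{(m,m')}\frac{u(m)u(m')}{u(m^*)^2}.$$

The denominator is positive almost surely, and initially $\Phi\le K^2$. If the returned model conflicts with $m^*$, then $\Phi\ge1$, because $u(\dot m)\ge u(m^*)$. If the loop ends early, then $\Phi=0$.

Consider an iteration with $\Phi>0$. Draw a conflicting pair with probability proportional to $u(m)u(m')$. Both marginals equal $\nu$. For the method in Definition 2, the triangle inequality and Lemma 3(a) give

$$\tfrac12\le\mathbb E\,\mathrm{TV}(\mathbb P_m,\mathbb P_{m'})\le2\sqrt{8N^*J(\nu)}.$$

Thus $J(\nu)\ge1/(128N^*)$. By Lemma 2(a) and the choice of $k$,

$$\mathbb ED_{\hat\pi}(\nu,m^*)\ge\frac1{1536N^*}.$$

Take $q=m^*$. The new record multiplies the term for $(m,m')$ by $(r_mr_{m'})^{1/4}\le\frac12(\sqrt{r_m}+\sqrt{r_{m'}})$. By (2), given the past and $\hat\pi$, the new potential has expectation at most $\Phi\,(1-D_{\hat\pi}(\nu,m^*))$. In particular, it never increases in expectation, whatever $k$ is.

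Averaging over the sample and iterating gives $\mathbb E\Phi\le K^2e^{-N/(1536N^*)}$ at termination. Markov's inequality completes the proof. □

**PROOF OF PROPOSITION 2.** After $n$ interactions, let $Z_n=\sum_m\sqrt{\lambda(m)/\lambda(m^*)}$. Then $Z_0=K$ and $Z_n\ge1$. Let $\bar D_n$ be the expectation of $D_{\rho_n}(\nu_n,m^*)$ given the earlier iterations.

By (2), the conditional expectation of $Z_n$ is $(1-\bar D_n)Z_{n-1}$. Hence $Z_n\exp(\sum_{t\le n}\bar D_t)$ is a supermartingale. Ville's inequality gives $\sum_n\bar D_n\le\ln(K/\beta)$ with probability at least $1-\beta$. Lemma 2(b) gives $e_n\le\sqrt{2L/k}+4\bar D_n$, and the claim follows. □

Proposition 3 needs one more lemma. Write $\ell(\nu)=\min_\pi\mathbb E_{m\sim\nu}\ell_m(\pi)=\mathbb E_{m\sim\nu}V_m-V_\nu$.

**LEMMA 4.** *Let $0<\alpha\le1$ and $0<\tau\le\alpha/16$. Suppose that every belief with $J(\nu)<\tau$ has $\ell(\nu)\le\alpha$. Put $\Lambda=\ln(2K/\beta)$, and take*

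$$Q=\lceil\Lambda/\alpha\rceil,\qquad k\ge\max\{(4L+2)/\tau,\ 32L/\alpha^2\}.$$

*With probability at least $1-\beta$, PLAN stops within $O(\Lambda/\tau)$ interactions and its output has loss at most $5\alpha$.*

**PROOF.** Let $Z=\sum_mw(m)/\sqrt{\lambda(m^*)}$. Initially $Z=K$. The term for $m^*$ shows that at all times

$$Z\ge\prod_{\rho\text{ accepted}}\big(1+\ell_{m^*}(\rho)\big).$$

An acceptance multiplies $Z$ by at most $e^{2\alpha}$. By (2), a probe multiplies it in conditional expectation by $1-\mathbb ED_{\hat\pi}(\nu,m^*)\le1$. The probe uses a fresh sample, so by Lemma 2(a) this factor is at most $e^{-\tau/12}$ when $J(\nu)\ge\tau$.

Let $a$ count acceptances, and let $n$ count probes made while $J(\nu)\ge\tau$. Then $Ze^{-2\alpha a+\tau n/12}$ is a supermartingale. Apply Ville's inequality and use $\ln(1+x)\ge x\ln2$ on $[0,1]$. With probability at least $1-\beta/2$, throughout the run,

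$$\ln2\sum_{\rho\text{ accepted}}\ell_{m^*}(\rho)+\frac{\tau n}{12}\le\Lambda+2\alpha Q\le3\alpha Q.$$

On this event $n=O(\Lambda/\tau)$, and the output has loss at most $3\alpha/\ln2<5\alpha$.

It remains to count iterations with $J(\nu)<\tau$. In such an iteration, Lemma 2(b) with $q=\bar\nu$, together with (3), gives

$$\mathbb E\big[V_\nu-V_\nu^\rho\big]\le\sqrt{2L/k}+4\tau\le\alpha/2.$$

Since $\mathbb E_{m\sim\nu}\ell_m(\rho)=\ell(\nu)+V_\nu-V_\nu^\rho$, Markov's inequality shows that $\rho$ is accepted with conditional probability at least $1/2$. The probability of more than $8Q$ such iterations is therefore at most

$$\Pr[\mathrm{Bin}(8Q,\tfrac12)<Q]\le e^{-9Q/4}\le\beta/2.$$

Finally, $8Q=O(\Lambda/\tau)$. □

**PROOF OF PROPOSITION 3.** (a) Apply Lemma 3(b) to the assumed method, with $F_m$ the loss of its output against $m$. The left side is at least $\ell(\nu)$, so $\ell(\nu)\le2\epsilon+4N^\circ J(\nu)$ for every belief. Lemma 4 applies with $\alpha=3\epsilon$ and $\tau=\epsilon/(8N^\circ)$.

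(b) Extend the assumed method by executing its output $\lceil2/\epsilon^2\rceil$ times, and let $Y$ be the mean return of these runs. This takes $N'=N^\circ+\lceil2/\epsilon^2\rceil$ interactions. Against any behavior, Chebyshev's inequality shows that $Y$ differs from the output's value by less than $\epsilon$ with probability at least $7/8$. Hence, for each candidate,

$$\mathbb P_m\big[V_m-2\epsilon<Y<V_m+\epsilon\big]\ge\tfrac34. \tag{5}$$

The separation number for $|V_m-V_{m'}|$ at threshold $3\epsilon$ is therefore at most $N'$. By Proposition 1, with probability at least $1-\beta/2$, SELECT finds $v=V_{\dot m}$ such that $m^*$ belongs to

$$\mathcal M'=\{m:|V_m-v|\le3\epsilon\}.$$

Let $\nu$ be a belief on $\mathcal M'$ with $\ell(\nu)>9\epsilon$. Then $V_\nu<v-6\epsilon$, so the event $Y>v-5\epsilon$ has probability at most $1/8$ against $\bar\nu$. By (5), it has probability at least $3/4$ against each $m\in\mathcal M'$. Lemma 3(a) now gives $J(\nu)\ge1/(32N')$.

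Run PLAN afresh on $\mathcal M'$, and apply Lemma 4 with $\alpha=9\epsilon$, $\tau=1/(32N')$ and failure probability $\beta/2$. □

**PROOF OF PROPOSITION 4.** Candidate $m\in\{1,\dots,K\}$ always plays action $m$. It has a label $z(m)\in\{0,1\}$, with $K/2$ candidates of each label. The hidden return is $z(m)$ under every plan, so $V_m=z(m)$. Assign the candidates independently and uniformly to $M$ groups.

The state stores the agents' actions. Agent $i$'s first action chooses between a *list test* and a *group test*. Its remaining actions name, respectively, a set of at most $s$ candidates or one of the groups. All choices can be encoded because $(K+1)^s$ and $M$ are at most $|A_i|^{T-1}$. The final observation is $z(m)$ if $m$ lies in the named set. Otherwise it is null, as are all earlier observations. Trying every group reveals the label, so $N^*\le M$ for every assignment.

Call a submitted set *spread* if it meets each group in at most $s$ candidates. On a spread set, each group test gives the same observations as some list test, so a best list test is an optimal plan. Let the solver return the first best list test whenever that test is optimal. A fixed set of at most $k$ candidates fails to be spread with probability at most

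$$M\binom ksM^{-s}\le M\Big(\frac{ek}{Ms}\Big)^s\le M2^{-s}.$$

Draw $m^*$ uniformly. Consider an ideal run in which the solver always returns the first best list test. This run is independent of the groups. It therefore coincides with the real run except with probability at most $CM2^{-s}$.

Fix the method's random choices and follow the ideal run with all observations null. Its lists cover at most $Ns$ candidates. Against every other candidate the ideal run gives the same answer, and at least $K/2-Ns$ of them have the opposite label. The real run thus has $\mathcal E^T=1$ with probability at least $\frac12-Ns/K-CM2^{-s}$. By averaging, some assignment and some true candidate attain this bound. □
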